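# RECURSIVE ALGORITHMS FOR GLOBAL OPTIMIZATION WITH ERRORS THAT ANTICIPATE THE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The annealing recursion $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$ of Gelfand and Mitter is studied when the errors $\xi_k$ may depend on the whole Gaussian sequence $\{W_k\}$, including its future. Here $U$ is a dissipative Morse function on $\mathbb R^d$ with bounded Hessian, $a_k=A/k$, and the temperature $T_k=b_k^2/2a_k$ is $c/\log\log k$. Two constants enter: the height $H$ of the lowest unstable stationary point, and the least action $D$ of a control that moves the entire attractor of the gradient flow into one basin. Convergence in probability to the global minima is proved when $c>D$ and the errors are $O(e^{-\kappa/T_k})$, in the sense of Kushner and Clark, for some $\kappa>\max(D-H,0)$. For tilted Mexican hats with a reflection symmetry, neither constant can be lowered. In particular, for such functions, errors of this size with $0<\kappa<D-H$ can make $X_k$ converge in probability to a saddle point, however large $c$ is. Under slightly slower cooling, almost every fixed noise sequence is shown to minimize all functions of the class at once, in the sense of time averages.

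**Key words.** global optimization, simulated annealing, Kushner–Clark lemma, anticipating perturbations, stochastic flows

**AMS subject classifications.** 62L20, 90C26, 60J60, 37H30

## 1. Introduction

This paper concerns the algorithm

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k \tag{1.1}$$

for minimizing a function $U$ on $\mathbb R^d$. The $W_k$ are independent standard Gaussian vectors supplied by the user, and the $\xi_k$ are errors in the measured gradient. Gelfand and Mitter [1] took $a_k=A/k$ and $b_k^2=B/(k\log\log k)$ with $B/A$ large, and proved convergence in probability to the global minima.

When $b_k=0$, the errors need no probabilistic structure. Put $t_n=\sum_{k<n}a_k$ and

$$\Delta_n=\max\Big\{\Big|\sum_{k=n}^{j-1}a_k\xi_k\Big|:\ j\ge n,\ t_j\le t_n+1\Big\}. \tag{1.2}$$

The Kushner–Clark lemma [2] applies to every bounded run with $\Delta_n\to0$: if the run visits a compact part of the basin of a strict local minimum infinitely often, it converges to that minimum. It is noted in [1] that the annealing theorem asks for more. Besides moment bounds, it requires $W_k$ to be independent of all earlier errors.

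We ask whether annealing has a Kushner–Clark lemma. Is it enough that the errors be small, whatever their dependence on the noise? One may think of errors chosen by an opponent who knows the seed of the random number generator.

For $d\ge2$ the condition $\Delta_n\to0$ is not enough. For a Mexican hat with a small tilt, which has only one local minimum, errors tending to zero can make $X_k$ converge in probability to the saddle point (Theorem 2). However, for every dissipative Morse function with bounded Hessian and for $B/A$ large enough, it suffices that $\Delta_n$ decay like a sufficiently high power of $1/\log k$ (Theorem 1). We give explicit bounds for this power and for $B/A$, and both are exact for symmetric hats. The obstruction is topological. The set of points that the opponent can reach may wind around the top of the hat, and the noise is slow to remove such a loop.

Anticipating errors also arise when no opponent is present. If $U$ is chosen after the noise has been drawn, a run for $U$ is a run for a nearby function with anticipating errors. We use this in Theorem 3 to obtain convergence of time averages outside a null set that does not depend on $U$.

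We next compare these results with earlier work. The diffusion associated with (1.1) was analyzed in [3], and its optimal cooling constant is known [4], [5]. For the recursion, later work gives rates [6], allows multiplicative noise [7], and treats biased gradients at fixed temperature [8]. In all such results known to us the errors do not anticipate the noise. The same is true of the theorems on avoidance of saddle points that began with [9]. Theorem 1 does not contain the theorem of [1], since it needs nondegenerate stationary points and may need a larger $B/A$. Theorem 2 shows that the increase in $B/A$ is unavoidable.

The closest methods come from synchronization by noise, where all initial points are driven by one noise path at a fixed temperature, without errors [10], [11], [12]. From that literature we take the plan of gathering all trajectories by a large deviation and then keeping them together by contraction. Vorkastner [13] showed that, for a radially symmetric hat, the time needed to collapse a set is exponential in the height of the central hill. This is the antecedent of parts (b) and (c) of Theorem 2, and her proof also uses a control along an axis. The new point here is to estimate, from above and from below, the rate at which anticipating errors separate the trajectories again. Gerber and Bornn [14] derandomized Metropolis annealing on a cube, completely so when $d=1$, and suggested doing the same for (1.1). Theorem 3 shows that suitable deterministic sequences exist in every dimension, although it does not construct one.

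Theorems 1 and 2 are stated in §2, where the first is reduced to two lemmas. These lemmas are proved in §3, and Theorem 2 is proved in §4. Section 5 contains Theorem 3.

## 2. Main results

Fix $A,B>0$ and $0<\nu\le1$. Let $a_k,b_k>0$ and, for $k$ large,

$$a_k=\frac Ak,\qquad b_k^2=\frac{B}{k(\log\log k)^\nu}.$$

The schedule of [1] is $\nu=1$. Put $T_k=b_k^2/2a_k$, and $T(t)=T_k$ for $t\in[t_k,t_{k+1})$. Since $t_k=A\log k+O(1)$,

$$1/T(t)=(2A/B)\,(\log(t/A))^\nu+o(1). \tag{2.1}$$

Let $c=\lim T(t)\log t$. Thus $c=B/2A$ if $\nu=1$, and $c=\infty$ if $\nu<1$. We use two conditions on $U$.

**(A1)** $U$ is $C^2$, $\min U=0$, and for some $L\ge1$ and all $x$,
$$\|\nabla^2U(x)\|\le L,\qquad \langle\nabla U(x),x\rangle\ge |x|^2/L-L.$$

**(A2)** $\nabla^2U$ is nonsingular at every stationary point.

There are then finitely many stationary points, all with $|x|\le L$. As $T\to0$, the probability measure $\pi^T\propto e^{-U/T}dx$ converges weakly to the measure $\pi$ on the global minima with weights proportional to $(\det\nabla^2U)^{-1/2}$ [15].

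Let $H>0$ be the least value of $U$ at a stationary point that is not a local minimum, with $H=\infty$ if there is none. Let $\mathcal A$ be the union of the bounded complete orbits of $\dot x=-\nabla U(x)$. This compact set attracts bounded sets uniformly.

A *control* is an absolutely continuous function $\phi$ on a finite interval $[0,u_0]$. It moves points by the time-$u_0$ map of $\dot x=-\nabla U(x)+\dot\phi$, and its action is

$$I(\phi)=\frac14\int_0^{u_0}|\dot\phi|^2du.$$

With this normalization, climbing a reversed gradient orbit costs the gain in $U$. Define

$$D=\inf\{I(\phi):\ \phi\text{ moves }\mathcal A\text{ into the basin of a single local minimum}\}.$$

We show in §3.3 that $D<\infty$. Finally, we say that the errors have *order* $\kappa$ if $\Delta_n=O(e^{-\kappa/T_n})$. For $\nu=1$ this means $\Delta_n=O((\log n)^{-\kappa/c})$.

**THEOREM 1.** *Assume* (A1), (A2), $c>D$, *and* $\kappa>(D-H)^+$. *Let $X_0$ and $\{\xi_k\}$ be random variables with arbitrary dependence on $\{W_k\}$, and suppose that the errors have order $\kappa$ w.p.1. Then $E\{f(X_k)\}\to\pi(f)$ for every bounded continuous $f$.*

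By a *hat* we mean a function on $\mathbb R^2$ that satisfies (A1) and (A2) and has exactly three stationary points: a minimum $m$, a saddle $z$, and a local maximum $w$ with $U(w)>U(z)$. For a hat $H=U(z)$, and we put $G=U(w)-U(z)$.

**THEOREM 2.** *Let $U$ be a hat and let $X_0$ be any fixed point. On a suitable extension of the probability space the following hold.*

(a) *If $0<\kappa<G-H$ and $c>\kappa+H$, there are errors with $\xi_k=O(e^{-\kappa/T_k})$ w.p.1 for which $X_k\to z$ in probability.*

(b) *If $c<G$, there are errors with $\xi_k=O(k^{-1/3})$ w.p.1 for which $X_k\to w$ in probability.*

(c) *$D\ge G$, with equality if $U$ is even in its second coordinate.*

For an even hat, therefore, the critical cooling constant is $U(w)-U(z)$, and above it the critical order of the errors is $(U(w)-2U(z))^+$. We do not treat the critical values themselves, and we do not claim that Theorem 1 is sharp for every $U$.

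*Example.* For $M>1$ and small $\varepsilon>0$, let

$$U(x)=\tfrac12|x|^2+Me^{-|x|^2/2}+\varepsilon x_1+\text{const}.$$

The stationary points lie on the first axis, near $x_1=0$ and $x_1=\pm\sqrt{2\log M}$, and $U$ is an even hat. As $\varepsilon\to0$ we have $H\to0$ and $G\to M-1-\log M>0$, so (a) is not vacuous. Adding $|y|^2/2$ in further variables $y$ changes neither $H$ nor $D$, and gives examples in every dimension $d\ge2$.

*Remark 1.* In this example the constant $C_0$ of [1] is zero, because every stationary point descends to $m$. So for $\nu=1$, Theorem 4 of [1] applies for all $A$ and $B$. If the errors in (b) are set to zero on a suitable event of small probability, they obey a deterministic bound $O(k^{-1/3})$ and hence the moment conditions of that theorem. Its independence hypothesis therefore cannot be dropped.

*Remark 2.* Suppose that $d=1$, the global minimum is unique, and $c>D$. Then $\xi_k\to0$ w.p.1 already suffices. Indeed, $x\mapsto x-a_kU'(x)$ is increasing for $k$ large. So, with probability near one, $X_k$ eventually lies between error-free runs for $U(x)+\varepsilon x$ and $U(x)-\varepsilon x$, started at a late step from distant points. Theorem 1 applies to those runs for small $\varepsilon$, since a control that moves a large ball close to a local minimum still does so after a small tilt.

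To prove Theorem 1 we pass to continuous time. After adjoining independent Brownian bridges, we may suppose that

$$b_kW_k=N(t_{k+1})-N(t_k),\qquad N(t)=\int_0^t\sqrt{2T(u)}\,dW(u),$$

where $W(\cdot)$ is a Wiener process. For a continuous function $g$ on an interval $J$ let

$$[g]_J=\sup\{|g(u)-g(v)|:\ u,v\in J,\ |u-v|\le1\}.$$

A path $x$ is *driven by* $g$ if $x(u)-x(v)=-\int_v^u\nabla U(x)+g(u)-g(v)$ on $J$. It is a *$\delta$-path* if it is driven by $N+\eta$ for some $\eta$ with $[\eta]_J\le\delta$. These notions are pathwise and involve no filtration.

**LEMMA 1.** *Outside a null set determined by $N$, the following holds for every $U$ satisfying* (A1), *every $X_0$, and all errors of order $\kappa>0$. There is a path $x$, driven by $N+\eta$, such that $x(t_k)=X_k$ and*

$$\sup_{[t_k,t_{k+1}]}|x-X_k|\to0,\qquad |x(t)|=O(\sqrt{\log t}),\qquad [\eta]_{[t,\infty)}=O(e^{-\kappa/T(t)}).$$

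For $0<K<c$, we call intervals $[s,t]$ with $s\to\infty$ *windows of exponent $K$* if $t-s=e^{(K+o(1))/T}$, where $T=T(s)$. On a window, let $Y$ be the diffusion driven by $N$ whose initial value $Y(s)$ has law $\pi^T$ and is independent of $N$.

**LEMMA 2.** *Assume* (A1), (A2), $\kappa>0$, *and* $D<K<\min(c,\kappa+H)$. *Consider windows of exponent $K$, and let $\delta=e^{-(\kappa+o(1))/T}$. Then the law of $Y(u)$ converges weakly to $\pi$, uniformly for $u\in[s,t]$, and*

$$\sup_x\ \sup_{t-1\le u\le t}|x(u)-Y(u)|\to0\quad\text{in probability},$$

*where $x$ ranges over all $\delta$-paths on $[s,t]$ with $|x(s)|\le\log t$.*

The supremum is measurable, because by continuity it may be taken over a countable dense set of pairs $(x(s),\eta)$.

*Proof of Theorem 1.* The hypotheses allow us to choose $K$ as in Lemma 2. Take $t=t_k$, $s=t-e^{K/T(t)}$, and $\delta=T^{-1}e^{-\kappa/T}$. With probability tending to one, the path of Lemma 1 is a $\delta$-path on $[s,t]$ with $|x(s)|\le\log t$. By Lemma 2, $X_k-Y(t_k)\to0$ in probability and the law of $Y(t_k)$ tends to $\pi$. □

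## 3. Proof of Lemmas 1 and 2

We write $c_1,c_2,\dots$ for positive constants that are local to each argument. Open balls are denoted by $\mathbb B(x,r)$, and $\mathbb B_r=\mathbb B(0,r)$.

If $x$ and $x'$ are driven by $g$ and $g'$ on $J=[v,v+u_0]$, Gronwall's inequality gives

$$\sup_J|x-x'|\le e^{Lu_0}\big(|x(v)-x'(v)|+\lceil u_0\rceil[g-g']_J\big). \tag{3.1}$$

Taking $g'=0$ and using (A1), we obtain

$$|x(v+u)|\le e^{-u/L}|x(v)|+L+e^L[g]_{[v,v+1]},\qquad 0\le u\le1. \tag{3.2}$$

By the reflection principle, for $s$ large,

$$P\{[N]_{[s,t]}>r\}\le c_1(1+t-s)\exp(-c_2r^2/T(s)). \tag{3.3}$$

*Proof of Lemma 1.* Gaussian tail bounds and the Borel–Cantelli lemma show that, w.p.1,

$$[N]_{[0,t]}=O(\sqrt{\log t}),\qquad [N]_{[t_k,t_{k+1}]}=O(k^{-1/3}). \tag{3.4}$$

Assume (3.4). For $u\in[t_k,t_{k+1}]$ put

$$x(u)=X_k-(u-t_k)(\nabla U(X_k)+\xi_k)+N(u)-N(t_k).$$

Then $\dot\eta(u)=\nabla U(x(u))-\nabla U(X_k)-\xi_k$. Since $a_k|\xi_k|\le\Delta_k$ for $k$ large and $\nabla U$ is Lipschitz,

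$$|x(u)-X_k|=O\big(a_k|x(u)|+e^{-\kappa/T_k}\big).$$

Hence $[\eta]_{[t,t+1]}=O(e^{-\kappa/T(t)}+e^{-t/A}\sup_{[t,t+1]}|x|)$. Substitution in (3.2) gives first $\sup_{[t,t+1]}|x|\le2|x(t)|+O(\sqrt{\log t})$, and then

$$|x(t+1)|\le(e^{-1/L}+o(1))|x(t)|+O(\sqrt{\log t}).$$

So $|x(t)|=O(\sqrt{\log t})$, and the other two assertions follow. □

Now consider windows of any exponent $K\in(0,c)$. By (2.1), $t/s\to1$, $1/T(t)-1/T\to0$, and $\log t=e^{o(1/T)}$. By (3.3), $[N]_{[s,t]}$ is less than a fixed constant with probability tending to one. So (3.2) provides an $R$ such that the following event has probability tending to one:

(3.5) Every $1$-path with $|x(s)|\le\log t$ lies in $\mathbb B_R$ on $[s+\log t,t]$, and it does so on all of $[s,t]$ if $|x(s)|\le2L$.

In particular, the exit time $\zeta$ of $Y$ from $\mathbb B_R$ satisfies $P\{\zeta>t\}\to1$.

Place a control $\phi$ inside the window and extend it by constants. For a measurable set $\mathcal E$ of noise increments, the Cameron–Martin formula reads

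$$P\{N\in\mathcal E\}=e^{-(1+o(1))I(\phi)/T}\,E\{1_{\mathcal E}(N+\phi)\,e^{-M(\phi)}\},\qquad M(\phi)=\int\frac{\langle\dot\phi,dN\rangle}{2T(u)}. \tag{3.6}$$

Here $M(\phi)$ is a centered Gaussian variable of variance $O(I(\phi)/T)$.

Lemma 2 rests on two further lemmas, in which (A1) and (A2) are assumed. Let $\lambda(x)$ be the largest eigenvalue of $-\nabla^2U(x)$.

**LEMMA 3.** (i) *The total variation distance between the law of $Y(u)$ and $\pi^T$ tends to zero, uniformly for $u\in[s,t]$.*

(ii) *For $h>0$ and uniformly for $v\in[s,t]$,*
$$P\{\zeta>v,\ \max_{[v,v+1]}U(Y)\ge h\}\le e^{-(h-o(1))/T}.$$

(iii) *There is a constant $L_1$ such that, with probability tending to one,*

$$\int_v^u|\nabla U(Y)|^2\le L_1+4dLT(u-v)\qquad\text{for all } s\le v\le u\le t.$$

**LEMMA 4.** *If $\kappa'>0$ and $K<\kappa'+H$, there is $\mu>0$ such that, with probability tending to one,*

$$\int_v^u\lambda(Y)\le\frac{\kappa'}T-\mu(u-v)\qquad\text{for all } s\le v\le u\le t.$$

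*Proof of Lemma 2.* The first assertion follows from Lemma 3(i). For the second, we work on the event that (3.5) holds and $\zeta>t$.

Let $x$ be driven by $N+\eta$ with $[\eta]\le\delta$. Extend $\eta$ by a constant after $t$, and let $\tilde\eta$ be its piecewise linear interpolation on the grid $s,s+1,\dots$. Both $|\eta-\tilde\eta|$ and the slope of $\tilde\eta$ are at most $\delta$. Thus $y=x-Y-(\eta-\tilde\eta)$ satisfies

$$|\dot y+\nabla U(Y+y)-\nabla U(Y)|\le(L+1)\delta. \tag{3.7}$$

We first find a time at which $y$ is of order $\delta$ for all $x$ at once. Choose a control $\phi$ with $I(\phi)<K$ that moves $\mathcal A$ into the basin of a local minimum $m$. Choose $\rho,\mu'>0$ with $\nabla^2U\ge\mu'$ on $\mathbb B(m,2\rho)$. By letting $\phi$ begin and end with long constant stretches, we may suppose that it moves $\mathbb B_R$ into $\mathbb B(m,\rho/2)$. Let $u_0$ be its duration.

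Cut $[s+\log t,t-1]$ into intervals of length $u_0+T^{-2}$, and start a copy of $\phi$ in each. Call an interval successful if $[N-\phi]\le T^{1/4}$ on it. By (3.3) and (3.6), this has probability at least $e^{-(I(\phi)+o(1))/T}$. There are $e^{(K+o(1))/T}$ independent trials, so one of them succeeds with probability tending to one.

Consider a successful interval. Apply (3.1) to its first $u_0$ units of time and then to consecutive unit intervals. This shows that $Y$ and all the paths $x$ lie in $\mathbb B(m,\rho)$ for the last $T^{-2}$ units of time. There (3.7) gives $d|y|/du\le-\mu'|y|+(L+1)\delta$. Hence $|y(v)|\le c_1\delta$ at the end $v$ of the interval.

It remains to keep $y$ small. Choose $\kappa'\in(0,\kappa)$ with $K<\kappa'+H$, and take $\mu$ from Lemma 4. Since $\nabla^2U$ is uniformly continuous on compact sets, there is $\rho'>0$ such that

$$d|y|/du\le(\lambda(Y)+\mu/2)|y|+(L+1)\delta\qquad\text{while }|y|\le\rho'.$$

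On the event of Lemma 4 it follows that $|y(u)|\le c_2\delta e^{\kappa'/T}$ from time $v$ until $|y|$ reaches $\rho'$. This bound tends to zero, so it holds on all of $[v,t]$. □

### 3.1. Proof of Lemma 3

Let $\bar U=\sup_{\mathbb B_R}U$. During $[t_k,t_{k+1}]$ the measure $e^{-U/T_k}dx$ is invariant for $Y$, and on $\mathbb B_R$ we have

$$e^{-U/T_k}\le e^{\bar U(1/T_{k+1}-1/T_k)}e^{-U/T_{k+1}}.$$

By induction on $k$, and since $T(u)\le T$,

$$P\{Y(u)\in dx,\ \zeta>u\}\le e^{\bar U(1/T(t)-1/T)}\pi^T(dx)=(1+o(1))\,\pi^T(dx). \tag{3.8}$$

The left side has total mass $1-o(1)$, which proves (i).

The generator of $Y$ is $\mathcal L_u=-\langle\nabla U,\nabla\rangle+T(u)\Delta$. For $0<q\le1$,

$$\mathcal L_ue^{qU/T}\le\big(dL-q(1-q)|\nabla U|^2/T\big)e^{qU/T}.$$

With $q=1$, the maximal inequality for positive supermartingales bounds the probability in (ii) by $e^{dL-h/T}E\{e^{U(Y(v))/T},\ \zeta>v\}$. By (3.8) this expectation is $O(T^{-d/2})$, which proves (ii).

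With $q=1/2$, the same inequality gives

$$P\Big\{\zeta>v,\ \sup_{u\ge v}\int_v^u\Big(\frac{|\nabla U(Y)|^2}{4T}-dL\Big)\ge\frac{\bar U/2+K+1}T\Big\}\le e^{-(K+1)/T}.$$

Summing over $v=s,s+1,\dots$ in the window proves (iii). □

### 3.2. Proof of Lemma 4

A large expansion requires $Y$ to climb to an unstable stationary point and then to linger there. Lemma 3(ii) bounds the probability of the climb. To bound the probability of lingering we use a Lyapunov function that varies on the scale $\sqrt T$ near the unstable points. Lyapunov functions modified near saddles are used for a different purpose in [16].

Choose $0<h<H$, $0<\kappa''<\kappa'$, and $0<\alpha<\alpha'<1$ with $K<h+\alpha\kappa''$. Choose $\mu>0$ so that $\lambda(z)+2\mu<0$ at every local minimum $z$, and $\alpha(\lambda(z)+2\mu)<\alpha'\lambda(z)$ at every other stationary point $z$. Choose $q>0$ with $4dLq\le\mu$ and $\kappa''+2qL_1<\kappa'$. Put

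$$\Lambda=\lambda+2\mu-q|\nabla U|^2/T.$$

The only stationary points in the compact set $\{U\le h\}$ are local minima. Hence $\Lambda<0$ on that set for $T$ small.

**CLAIM.** *For $T$ small there is a smooth function $V>0$ with $|\log V|\le c_1\log(1/T)$ and $\mathcal L_uV+\alpha\Lambda V\le0$ on $\mathbb R^d$ for all $u\in[s,t]$.*

Assume the claim. Let $\sigma_j$ be the first time in $[s+j,s+j+1]\cap[s,t]$ at which $U(Y)\ge h$. From that time on, $V(Y(u))\exp(\alpha\int_{\sigma_j}^u\Lambda(Y))$ is a supermartingale. Together with Lemma 3(ii), this gives

$$P\Big\{\zeta>s+j,\ \sigma_j<\infty,\ \sup_{\sigma_j\le u\le t}\int_{\sigma_j}^u\Lambda(Y)\ge\kappa''/T\Big\}\le e^{-(h+\alpha\kappa''-o(1))/T}.$$

The sum of these bounds over $j\le t-s$ tends to zero. So we may suppose that none of these events occurs, that $\zeta>t$, and that the bound of Lemma 3(iii) holds.

Given $v\le u$, let $v'$ be the first time in $[v,u]$ with $U(Y)\ge h$. If there is none, then $\int_v^u\Lambda(Y)\le0$. Otherwise $v'-1\le\sigma_j\le v'$ for some $j$, and

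$$\int_v^u\Lambda(Y)\le\int_{\sigma_j}^u\Lambda(Y)-\int_{\sigma_j}^{v'}\Lambda(Y)\le\frac{\kappa''+qL_1}T+O(1).$$

In either case, a second use of Lemma 3(iii) yields

$$\int_v^u(\lambda(Y)+2\mu)\le\frac{\kappa''+2qL_1}T+O(1)+\mu(u-v),$$

which proves the lemma.

*Proof of the claim.* Let $\Psi(y)=E|y+Z|^{-\alpha'}$, where $Z$ is a standard real Gaussian variable. The function $u^{-\alpha'/2}\Psi(y/\sqrt u)=E|y+\sqrt uZ|^{-\alpha'}$ solves the heat equation, and evaluation at $u=1$ gives

$$\Psi''+y\Psi'=-\alpha'\Psi.$$

Moreover, $\Psi$ is comparable to $(1+|y|)^{-\alpha'}$. Differentiating the Gaussian kernel shows that $\Psi'/\Psi$ and $\Psi''/\Psi$ are bounded.

For each unstable stationary point $z$, let $\mathbf e_z$ be a unit eigenvector of $\nabla^2U(z)$ with eigenvalue $-\lambda(z)$. Let $\chi_z$ be smooth cutoffs with disjoint compact supports that avoid the local minima, with $\chi_z=1$ near $z$. Define

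$$\log V(x)=\sum_z\chi_z(x)\log\Psi(y_z),\qquad y_z=\sqrt{\lambda(z)/T}\,\langle x-z,\mathbf e_z\rangle.$$

Then $|\log V|\le c_1\log(1/T)$, $|\nabla\log V|\le c_1T^{-1/2}$, and $|\Delta\log V|\le c_1T^{-1}$. Therefore

$$\mathcal L_uV/V+\alpha\Lambda\le c_2\big(1+|\nabla U|/\sqrt T\big)-\alpha q|\nabla U|^2/T.$$

This is negative where $|\nabla U|\ge c_3\sqrt T$, if $c_3$ is large.

Every other point lies within $O(\sqrt T)$ of a stationary point $z$. If $z$ is a local minimum, then $V=1$ and $\Lambda<0$ there. If not, then $\langle\nabla U(x),\mathbf e_z\rangle=-\lambda(z)\langle x-z,\mathbf e_z\rangle+o(\sqrt T)$. Since $T(u)/T\to1$, we get

$$\mathcal L_uV/V=\lambda(z)(\Psi''+y_z\Psi')/\Psi+o(1)=-\alpha'\lambda(z)+o(1).$$

As $\alpha\Lambda\le\alpha(\lambda(z)+2\mu)+o(1)$, the claim follows from the choice of $\mu$. □

### 3.3. Finiteness of $D$

We shake the system rapidly so that it sees a convex average of $U$, in the spirit of vibrational control [17]. For $\Theta>0$ and a unit vector $\mathbf e$, integration by parts gives

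$$\pi^\Theta(\langle\mathbf e,\nabla^2U\,\mathbf e\rangle)=\Theta^{-1}\pi^\Theta(\langle\nabla U,\mathbf e\rangle^2),\qquad \pi^\Theta(\langle x,\mathbf e\rangle\langle\nabla U,\mathbf e\rangle)=\Theta.$$

The second identity and (A1) give $\pi^\Theta(|x|^2)\le L(d\Theta+L)$. By the Cauchy–Schwarz inequality, $\pi^\Theta(\nabla^2U)\ge\Theta/(L(d\Theta+L))$. The first identity also shows that the gradient of the density of $\pi^\Theta$ has $L^1$ norm at most $\sqrt{dL/\Theta}$.

Fix a local minimum $m$, and choose $r$ with $\mathcal A\subset\mathbb B(m,r/2)$. For $\Theta$ large, the last two bounds imply that $\pi^\Theta(\nabla^2U(\cdot+y))\ge1/(2dL)$ for all $|y|\le r$. Choose a smooth curve $\gamma$ of period one, with $\gamma(0)=m$, whose occupation measure is weakly so close to $\pi^\Theta$ that

$$\int_0^1\nabla^2U(\gamma(u)+y)\,du\ge\frac1{3dL},\qquad|y|\le r.$$

Let $\phi$ be the control under which $\gamma(nu)$ is a trajectory. The displacement $y$ of any other trajectory from this one solves

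$$\dot y=\nabla U(\gamma(nu))-\nabla U(\gamma(nu)+y).$$

As $n\to\infty$, these solutions converge to those of the averaged equation, uniformly for bounded times and initial points. The averaged equation contracts $\mathbb B_r$ to $0$ at rate at least $1/(3dL)$. So for a large integer $u_0$, and then a large integer $n$, the control moves $\mathcal A$ into a small ball about $m$. □

## 4. Proof of Theorem 2

Let $U$ be a hat. We begin with some deterministic facts.

Both branches of the unstable manifold of $z$ tend to $m$, and together with $m$ they form a Jordan curve $\Gamma\subset\{U\le H\}$. The backward orbit of a point inside $\Gamma$ stays inside, and it can tend neither to $m$ nor to $z$. Hence $w$ is inside $\Gamma$.

For $h\in(H,U(w))$, let $Q$ be the component of $\{U\ge h\}$ that contains $w$. It lies inside $\Gamma$, so it is compact, and $w$ is its only stationary point. Let $\Omega=\{U<H\}$. The gradient flow shrinks every closed curve in $\Omega$ to $m$, so such a curve does not wind around any point of $Q$.

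Let $\mathbf e$ be a unit vector in the unstable direction at $z$, and write $y_1,y_2$ for the coordinates of $y$ along and across $\mathbf e$. Let $C^\pm=\{|y_2|\le\pm\varepsilon_0y_1\}$. Choose $\varepsilon_0$ and then $\rho$ so small that $U<h$ on the closure of $\mathbb B(z,2\rho)$, and $U(z+y)<H$ for $y\in C^\pm$ with $0<|y|\le\rho$. Let $O^\pm$ be the component of $\Omega\cap\mathbb B(z,2\rho)$ that contains these points $z+y$. For $\rho$ small we have the following two facts.

**(F1)** Let $x$ and $x+y$ be paths in $\mathbb B(z,2\rho)$ that start at the same point. Suppose that the second is subject to an additional constant force $\pm r\mathbf e$, with $r>0$. Then $y\in C^\pm$ and $d|y_1|/du\ge\lambda(z)|y_1|/2+r$.

Indeed, $\dot y=-J(u)y\pm r\mathbf e$ with $J(u)$ close to $\nabla^2U(z)$, and this field points strictly into $C^\pm$ along its boundary.

**(F2)** A closed curve that consists of a path in $\mathbb B(z,2\rho)$ from $O^-$ to $O^+$, followed by a return path in $\Omega$, has winding number $\pm1$ around $w$.

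Indeed, $\Gamma$ is such a curve. After their endpoints are joined within $O^\pm$, any two such curves differ by a closed curve in $\mathbb B(z,2\rho)$ and a closed curve in $\Omega$.

The next two facts hold uniformly over paths that stay in a fixed ball and are driven by functions $g$ with $[g]=o(1)$.

**(F3)** $U(x(u))\le U(x(v))+o(1)$ for all $v\le u$.

For a regular value $r$, the time-one map of the gradient flow sends the compact set $\{U\le r\}$ into $\{U<r\}$. By (3.1), a path that starts in $\{U\le r\}$ is there after each unit of time, and is within $o(1)$ of that set in between. Apply this to finitely many closely spaced values $r$.

**(F4)** Let $\theta\to\infty$. If during $[u-\theta,u+\theta]$ the path lies in a fixed compact set with only one stationary point, then $x(u)$ is within $o(1)$ of that point.

Otherwise a limit of time shifts would be a nonconstant complete gradient orbit in the set, and such an orbit joins two different stationary points.

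We now state four lemmas. The first supplies a trajectory that stays on the hill $Q$.

**LEMMA 5.** *Given $G'<G$, the level $h$ can be chosen so that the following holds for all large $s<t$. The path $p$ driven by $N$ with terminal value $p(t)=w$ leaves $Q$ during $[s,t]$ with probability at most*

$$c_1\Big(e^{-G'/T(t)}+\int_s^te^{-G'/T(u)}du\Big).$$

The other three lemmas concern times in $[2^n,2^{n+2}]$ as $n\to\infty$, and all their estimates are uniform over such times. Put

$$T=T(2^n),\qquad\delta=e^{-\kappa/T},\qquad\ell=T^{-2},\qquad\theta=T^{-3/2}.$$

By (2.1), $1/T(u)-1/T$ is bounded in this range, so (3.5) and (3.6) remain available. A path is *admissible* if

$$dx=(-\nabla U(x)+\psi)\,du+dN \tag{4.1}$$

for some measurable $\psi$ with $|\psi|\le\delta$. A *slot* is an interval of length $\ell$, which we relabel as $[0,\ell]$. It is *quiet* if $[N]\le T^{1/4}$ on it. By (3.3), a given slot is quiet with probability tending to one. Facts (F3) and (F4) apply to admissible paths that start a quiet slot in $\mathbb B_R$.

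**LEMMA 6.** *Given $\varepsilon,R>0$, there is $u_0$ with the following property. For $n$ large and every $x_0\in\mathbb B_R$, with probability at least $\delta e^{-(H+\varepsilon)/T}$, a given slot is quiet and some admissible path with $x(-u_0)=x_0$ has $\psi=0$ and $H/2\le U(x)\le h$ throughout the slot. This event depends only on $x_0$ and the increments of $N$ on $[-u_0,\ell]$.*

Say that an admissible path *rests* in a slot if it is within $o(1)$ of $z$ on $[3\theta,\ell-2\theta]$ and has $\psi=0$ after time $2\theta$. By (F4), the path in Lemma 6 rests.

**LEMMA 7.** *Suppose that $x$ rests in a quiet slot. Then there is a closed curve in $\{U<h\}$, with winding number $\pm1$ around $w$, each of whose points is the value at time $\ell$ of an admissible path that agrees with $x$ up to time $\ell-4\theta$.*

**LEMMA 8.** *In a quiet slot, let $p$ be driven by $N$ and stay in $Q$. If a closed curve in $\mathbb B_R$ has nonzero winding number around $p(0)$, then some admissible path that starts on this curve rests in the slot.*

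Thus a resting path creates a loop, and a loop contains a resting path.

*Proof of Theorem 2.* It is enough to construct continuous paths. Suppose that $x$ solves (4.1) from some time on, with $\psi$ bounded. Put $X_k=x(t_k)$ from that time on and $X_k=X_0$ before, and let (1.1) define $\xi_k$. By (3.2) and (3.4), w.p.1,

$$|\xi_k|\le\sup_{[t_k,t_{k+1}]}\big(|\psi|+L|x-X_k|\big)=\sup_{[t_k,t_{k+1}]}|\psi|+O(k^{-1/3})\qquad\text{for } k \text{ large}. \tag{4.2}$$

(a) Choose $\kappa+H<K'<K<G'<G$ with $K<c$, and take $h$ from Lemma 5. A *block* is an interval $[s,t]\subset[2^n,2^{n+2}]$ made of $\lceil e^{K/T}\rceil$ consecutive slots. Blocks are windows of exponent $K$; take $R$ from (3.5). Fix a block and a starting point with $|x(s)|\le\log t$. With probability tending to one, (3.5) holds and the path $p$ of Lemma 5 stays in $Q$ throughout the block.

Follow the path with $\psi=0$, and apply Lemma 6 to it in every second slot between $s+\log t+\ell$ and $s+e^{K'/T}$. Use $\varepsilon<K'-\kappa-H$. As long as this path is in $\mathbb B_R$, each trial has conditional probability of success at least $e^{-(\kappa+H+\varepsilon)/T}$. There are $e^{(K'+o(1))/T}$ trials, so one succeeds with probability tending to one.

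On these events, we claim that at the end of the successful slot and of each later slot there is a closed curve with two properties:

- It has nonzero winding number around the current position of $p$.
- Each of its points is the endpoint of an admissible path from $x(s)$ that has been within $o(1)$ of $z$ on the *core* $[3\theta,\ell-4\theta]$ of every quiet slot since the success.

Lemma 7 starts the induction, because a curve in $\{U<h\}$ has the same winding number around all points of the connected set $Q$. Across a quiet slot, apply Lemma 8 and then Lemma 7. Across any other slot, move the curve with $\psi=0$. Distinct paths driven by $N$ never meet, so the winding number around $p$ is preserved. This proves the claim.

Hence there are numbers $\varepsilon_n\to0$ such that, with probability tending to one, some admissible path from $x(s)$ has $|x-z|<\varepsilon_n$ on the core of every quiet slot that begins after $s+e^{K'/T}$. This condition is open for $\psi$ in $L^1$. Choose the first $\psi$ that satisfies it from a fixed countable dense subset of $\{|\psi|\le\delta\}$, and take $\psi=0$ if there is none. The choice is a measurable function of $x(s)$ and of the increments of $N$ in the block.

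It remains to place the blocks. Let $S_n$ be uniform on $[2^n,2^{n+1}]$, independently of each other and of $N$. For $n$ large, fill $[S_n,S_{n+1}]$ from the left with complete blocks. Use the above choice of $\psi$ in each block, and $\psi=0$ elsewhere. Given $\{S_n\}$, the position at the start of a block is independent of the noise in that block. By (3.2) and (3.4), it satisfies $|x(s)|\le\log t$ with probability tending to one.

The blocks have length $o(2^n)$, and the cores after $s+e^{K'/T}$ fill a fraction $1-o(1)$ of each. So, with probability tending to one, a given large time $u$ lies in such a core and its slot is quiet. Thus $x(u)\to z$ in probability, and (4.2) gives the bound on $\xi_k$.

(b) Take $G'\in(c,G)$, so that $e^{-G'/T(u)}$ is integrable. For fixed $s$, consider the points whose trajectories from time $s$, driven by $N$, stay in $Q$ up to time $t$. They form compact sets that decrease in $t$. By Lemma 5, the intersection of these sets is nonempty with a probability that tends to one as $s\to\infty$. Take the first integer $s$ for which it is nonempty, and take its lexicographically least point. The resulting path stays in $Q$ forever. By (3.3) and (F4) it tends to $w$ in probability, and (4.2) applies with $\psi=0$.

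(c) If $D<G$, take $\nu=1$ and $D<c<G$. Then (b) contradicts Theorem 1. Hence $D\ge G$.

Now let $U$ be even in $x_2$. Each stationary point is the only one of its type, so all three lie on the first axis. Along the axis, $w$ is a maximum between the two minima $m$ and $z$; say $m<w<z$. The complement of the basin of $m$ is then the ray $[w,\infty)$, and $\mathcal A$ meets the axis in $[m,z]$. A control directed along the axis preserves the axis, its complement, and the order of points on the axis. Such a control can move $z$ to the left of $w$ with action arbitrarily close to $G$, by climbing the reversed orbit between them. It then moves all of $\mathcal A$ off the ray. Hence $D\le G$. □

### 4.1. Proof of Lemma 5

In reversed time the top of the hat is a stable point. More precisely, the time reversal of $p$ is a diffusion with generator $\langle\nabla U,\nabla\rangle+T(u)\Delta$.

Choose $0<q<1$ and $h$ with $q(U(w)-h)>G'$. Put

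$$\beta(u)=q(2A/B)(\log u)^\nu,\qquad F(u,x)=e^{\beta(u)(h-U(x))}.$$

Then $\beta(u)T(u)\to q$, $\beta'(u)\to0$, and $F=1$ on $\partial Q$. On $Q$ we have $|\nabla U|^2\ge c_2(U(w)-U)\ge0$. Hence, on $Q$ and for $u$ large,

$$\big(-\partial_u+\langle\nabla U,\nabla\rangle+T(u)\Delta\big)F\le\big(c_3-c_4\beta\,(U(w)-U)\big)F\le c_5e^{-\beta\,(U(w)-h)}\le c_5e^{-G'/T(u)}.$$

The middle inequality holds because $e^r(c_3-c_4r)$ is bounded above for $r\ge0$. Also $F(t,w)\le e^{-G'/T(t)}$. Dynkin's formula, stopped on $\partial Q$, gives the result. □

### 4.2. Proof of Lemma 6

We shift the noise by a one-parameter family of controls. For topological reasons one value of the parameter produces the required path, and admissible errors extend this to an interval of parameters of length $\delta$.

There is $u_0$ such that every $x_0\in\mathbb B_R$ can be steered to $z$ during $[-u_0,-1]$ with action at most $H+\varepsilon/4$. Indeed, the gradient flow brings $x_0$ close to a stationary point in bounded time. From $w$ one descends to $z$ or $m$, and from $m$ one climbs to $z$ along $\Gamma$. Short connecting steps near stationary points cost arbitrarily little, and waiting at $z$ costs nothing.

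For $|\alpha|\le1$, let $\phi_\alpha$ be this control followed by $\dot\phi_\alpha=\alpha r\mathbf e$ on $[-1,0]$. Choose $r\in(0,1)$ so small that $I(\phi_\alpha)\le H+\varepsilon/2$ and the noiseless paths stay in $\mathbb B(z,\rho)$ during $[-1,0]$. Let $x^\alpha$ start at $x_0$ and be driven by $N+\phi_\alpha$. Consider the event

$$\mathcal G=\{[N]_{[-u_0,\ell]}\le T^{1/4},\ |M(\phi_1)|\le T^{-3/4},\ |M(\phi_{-1})|\le T^{-3/4}\}.$$

Its probability tends to one. On $\mathcal G$ we have $|M(\phi_\alpha)|\le T^{-3/4}$ for all $\alpha$, since $M(\phi_\alpha)$ is affine in $\alpha$.

On $\mathcal G$, (F1) and (3.1) show that $\alpha\mapsto x^\alpha(0)$ is a path in $\mathbb B(z,2\rho)$ from $O^-$ to $O^+$. By (F3), all the paths $x^\alpha$ stay in $\{U<h\}$ during the slot, and $x^{\pm1}$ stay in $\Omega$. Suppose that $x^\alpha(\ell)\in\Omega$ for every $\alpha$. Then $(\alpha,u)\mapsto x^\alpha(u)$ maps the rectangle $[-1,1]\times[0,\ell]$ into the complement of $w$, and maps its boundary to a curve as in (F2). This is impossible. So $U(x^{\alpha^*}(\ell))\ge H$ for some $\alpha^*$, and by (F3) we have $H/2\le U(x^{\alpha^*})\le h$ throughout the slot.

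Let $\mathcal E$ be the closed set of noise increments for which the conclusion of the lemma holds with $\psi=\alpha'\mathbf e\,1_{[-1,0]}$ for some $|\alpha'|\le\delta$. We have shown that, on $\mathcal G$, $N+\phi_\alpha\in\mathcal E$ whenever $|\alpha-\alpha^*|\le\delta$. Integrating (3.6) over $\alpha\in[-1,1]$ gives

$$2P\{N\in\mathcal E\}\ge\delta\,e^{-(H+\varepsilon/2+o(1))/T}P\{\mathcal G\}.\qquad\square$$

### 4.3. Proof of Lemma 7

We push the resting path off the saddle in both directions. For $|\alpha|\le1$, let $x^\alpha$ agree with $x$ up to time $\ell-4\theta$. Let it use $\psi=\alpha\delta\mathbf e$ on $[\ell-4\theta,\ell-3\theta]$, and $\psi=0$ afterwards. By (F3), all these paths stay in $\{U<h\}$ after time $\ell-4\theta$.

By (F1), $|x^{\pm1}-x|$ reaches $\rho$ within a time $O(\log(1/\delta))=o(\theta)$. At that moment $x^{\pm1}$ lies in a fixed compact subset of $O^\pm$. By (F3) and (F4), the two paths then stay in $\Omega$, and they are within $o(1)$ of $m$ on $[\ell-2\theta,\ell]$. As $U$ is strongly convex near $m$,

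$$|x^1(\ell)-x^{-1}(\ell)|\le e^{-c_1\theta}\le\delta/(L+1).$$

Close the arc $\alpha\mapsto x^\alpha(\ell)$ by a line segment. A point $x^{-1}(\ell)+y$ of the segment is the endpoint of the path $x^{-1}(u)+(u-\ell+1)^+y$. This path is admissible because $(L+1)|y|\le\delta$.

The family $x^\alpha(u)$ deforms the arc, within $\{U<h\}$ and with fixed ends, into the path that follows $x^{-1}$ backward to time $\ell-4\theta$ and then follows $x^1$ forward. Together with the segment, this is a curve as in (F2). □

### 4.4. Proof of Lemma 8

By (F4), $p$ is within $o(1)$ of $w$ on $[\theta,\ell-\theta]$. Move each point of the curve by (4.1), with

$$\psi=\delta\,\frac{x-p}{|x-p|}\quad\text{on }[\theta,2\theta]$$

and $\psi=0$ otherwise. Since $d|x-p|/du\ge-L|x-p|$, this is a continuous deformation that avoids $p$. It therefore preserves the winding number.

As $U$ is strongly concave near $w$, there are $\rho',\mu>0$ such that, on $[\theta,\ell-\theta]$,

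$$d|x-p|/du\ge\mu|x-p|+|\psi|\qquad\text{whenever }|x-p|\le\rho'.$$

Since $\delta e^{\mu\theta}\to\infty$, all the paths satisfy $|x-p|\ge\rho'$ on $[2\theta,\ell-\theta]$.

At time $\ell-\theta$ the curve winds around a point of $Q$, so it is not contained in $\Omega$. Hence one of the paths has $U(x(\ell-\theta))\ge H$, and by (F3) it has $U(x)\ge H/2$ at all earlier times of the slot. On $[2\theta,\ell-\theta]$ this path lies in a fixed compact set that contains neither $m$ nor $w$. By (F4), it rests. □

## 5. One noise sequence for all objective functions

Lemma 2 covers all small perturbations at once. In this section we use it to exchange the quantifiers "for every $U$" and "for almost every $\{W_k\}$." Some averaging is needed for a statement about a fixed noise sequence. By the Borel–Cantelli lemma, the unit increments of $N$ do not tend to zero, so the iterates never settle at a minimum.

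**THEOREM 3.** *Almost every realization of $\{W_k\}$ has the following property. Let $U$ satisfy* (A1), (A2), *and*

$$c>D+d\,(D-H)^+, \tag{5.1}$$

*which is no restriction when $\nu<1$. Then for every $X_0$, all errors of order $\kappa>(D-H)^+$, and every bounded continuous $f$,*

$$\frac1{t_n}\sum_{k<n}a_kf(X_k)\to\pi(f).$$

*Proof.* Fix the following data, for which there are countably many choices:

- a function $f$ from a countable, uniformly dense set of compactly supported continuous functions that is closed under $f\mapsto-f$;
- positive rationals $\kappa,K,\varepsilon$ with $K+d\kappa<c$, and a rational $r$;
- positive integers $L$ and $j_0$, with $j_0$ large.

For an integer $j\ge j_0$, put $s_j=j-e^{K/T(j)}$ and $\delta_j=T(j)^{-1}e^{-\kappa/T(j)}$. Define

$$Z_j(U)=\sup_x\int_{j-1}^jf(x(u))\,du,$$

where $x$ ranges over the $\delta_j$-paths for $U$ on $[s_j,j]$ with $|x(s_j)|\le\log j$. This is a bounded random variable, determined by the increments of $N$ on $[s_j,j]$. Let $\mathcal U$ be the set of all $U$ that satisfy (A1) with constant $L$ and have $E\{Z_j(U)\}\le r$ for all $j\ge j_0$.

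Let $n$ be large and write $T=T(n)$. Split the indices $n<j\le2n$ into consecutive groups of size $\lceil e^{K/T(2n)}\rceil+1$. The sums of $Z_j(U)$ over the even-numbered groups are independent, and so are the sums over the odd-numbered groups. Hoeffding's inequality gives, uniformly for $U\in\mathcal U$,

$$P\Big\{\sum_{n<j\le2n}Z_j(U)>(r+\varepsilon)n\Big\}\le2\exp\big(-n\,e^{-(K+o(1))/T}\big). \tag{5.2}$$

The gradients of members of $\mathcal U$ are $L$-Lipschitz and are bounded by $L^2$ at the origin. By the Kolmogorov–Tikhomirov estimate [18], a family of such maps that is $\rho$-separated in the uniform norm on $\mathbb B_R$ has logarithmic cardinality $O((R/\rho)^d)$, for $\rho\le1\le R$. Take $R=\log n$ and $\rho=e^{-\kappa/T}$, and let $\mathcal U_n\subset\mathcal U$ be a maximal separated family. Then

$$\log|\mathcal U_n|\le e^{(d\kappa+o(1))/T}.$$

Since $K+d\kappa<c$, the right side of (5.2) times $|\mathcal U_n|$ is summable in $n$. Hence, w.p.1, for all large $n$,

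$$\sum_{n<j\le2n}Z_j(U')\le(r+\varepsilon)n\qquad\text{for every }U'\in\mathcal U_n. \tag{5.3}$$

Discard the exceptional sets for all choices of the data, together with that of Lemma 1.

Now let $U$, $X_0$, and the errors be as in the theorem. By (5.1), after decreasing $\kappa$ we can take $\kappa>0$ and $K$ rational with $D<K<\kappa+H$ and $K+d\kappa<c$. Lemma 2 gives $E\{Z_j(U)\}\to\pi(f)$. So for each rational $r>\pi(f)$, the function $U$ belongs to one of the classes $\mathcal U$.

Choose $U'\in\mathcal U_n$ with $|\nabla U-\nabla U'|\le e^{-\kappa/T}$ on $\mathbb B_{\log n}$. For $n$ large, the path $x$ of Lemma 1 stays in that ball during $[n/2,2n]$. It is therefore a $\delta_j$-path for $U'$ on $[s_j,j]$, for each $n<j\le2n$. By (5.3),

$$\limsup_{n\to\infty}\frac1n\int_n^{2n}f(x(u))\,du\le r+\varepsilon.$$

Let $r\downarrow\pi(f)$ and $\varepsilon\downarrow0$, and repeat the argument for $-f$. These averages then converge to $\pi(f)$, and since $f$ is bounded they do so along real $n$ as well. Summing over dyadic intervals gives $t^{-1}\int_0^tf(x(u))\,du\to\pi(f)$. By Lemma 1, we may replace $x(u)$ by $X_k$ on $[t_k,t_{k+1})$.

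The weighted empirical measures thus converge vaguely to the probability measure $\pi$, and hence weakly. This conclusion involves $N$ only through $\{W_k\}$, so Fubini's theorem completes the proof. □

In particular, for $\nu<1$ there is one deterministic sequence which, used in place of $\{W_k\}$ with exact gradients, makes the weighted empirical measures of (1.1) converge to $\pi$ from every starting point and for every $U$ satisfying (A1) and (A2).
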